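# A short proof of the uniform central limit theorem for the empirical spectral distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a causal linear process with centred iid innovations having a finite fourth moment, and with coefficients satisfying $\sum_j j^{3/2}c_j^2<\infty$. We give a short proof of the uniform central limit theorem of Mikosch and Norvaiša for its empirical spectral distribution function. The index class is bounded in $\mathscr L^2$ and has integrable metric entropy in the $\mathscr L^2$-distance weighted by the filter. The innovations are not truncated, and a gap in the original argument is thereby avoided. With total boundedness in place of the entropy condition, a few more lines give the uniform strong law of large numbers.

*Keywords:* Linear process; Periodogram; Empirical spectral distribution function; Uniform central limit theorem; Gaussian randomisation

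*AMS classifications:* Primary 62M15; secondary 60F17, 60F15

## 1. Introduction

Let $(Z_t)_{t\in\mathbb Z}$ be iid with mean zero and variance $\sigma^2$, and put

$$X_t=\sum_{j=0}^\infty c_jZ_{t-j},\qquad C(x)=\sum_{j=0}^\infty c_je^{-ijx},\qquad I_{n,X}(x)=\frac1n\Big|\sum_{t=1}^nX_te^{-itx}\Big|^2$$

for real coefficients $c_j$ and $x\in\Pi=[-\pi,\pi]$. As $f$ ranges over a class $\mathscr F$ of real functions, the integrals

$$J_{n,X}(f)=\int_\Pi fI_{n,X}\,dx\qquad\text{and}\qquad J_C(f)=\sigma^2\int_\Pi f|C|^2\,dx$$

form the empirical and the true spectral distribution function. Limit theorems that are uniform in $f$ underlie Whittle estimation and goodness-of-fit tests in the frequency domain.

Dahlhaus (1988) proved a uniform central limit theorem (CLT) under an exponential moment condition, for classes with square-integrable metric entropy. Dahlhaus and Polonik (2009) treated locally stationary processes, again with moments of all orders. Bardet et al. (2008) needed only four moments, but for Sobolev balls. The theorem of Mikosch and Norvaiša (1997, Theorem 3.1) combines four moments with a general entropy condition. Its proof truncates the innovations and seeks an exponential bound for the truncated quadratic forms. Fasen-Hartmann and Mayer (2022, Remark 3.4(b)) questioned that step, and Remark 3 below shows that the bound can fail. Their own results assume Sobolev smoothness, a class of weighted indicators, or cumulant bounds of all orders. We know of no other proof of the theorem in its full generality.

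The proof given here rests on three observations.

1. Chaining needs only the *expected maximum* of finitely many quadratic forms. After Gaussian randomisation, the innovations enter this maximum through the single factor $(n^{-1}\sum_t (Z_t-Z_t')^4)^{1/2}$, where $Z'$ is an independent copy of $Z$. This factor is the same for all $f$, and it can be integrated out.
2. The resulting bound shows that large lags are negligible uniformly in $f$ and $n$. This one estimate both constructs the limit process and proves convergence to it.
3. The error made in passing from $X$ to $Z$ is the difference of the Fourier transforms of two forecasts, made at times $0$ and $n$. One calculation controls both.

The ingredients have precedents. We keep from Mikosch and Norvaiša (1997) the reduction to the iid case, the Parseval calculation in their Lemma 5.6 and the compactness argument in their Lemma 5.7. They also condition on an empirical fourth moment, in their proof of the strong law. Gaussian randomisation and chaining are classical; see Ledoux and Talagrand (1991) and Pisier (1983). Cutting off large lags is used by Bardet et al. (2008) and Can et al. (2010). The forecast identity is a form of the Beveridge–Nelson decomposition; see Phillips and Solo (1992). All the estimates we need from these sources are proved below.

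Sections 2 and 3 contain the assumptions and the results. Section 4 provides two lemmas, and Section 5 proves the CLT. Section 6, which the CLT does not use, proves the strong law of large numbers (SLLN).

## 2. Notation and assumptions

Integrals in $x$ are over $\Pi$, and $\|\cdot\|_p$ is the norm of $\mathscr L^p(\Pi)$. Put $d_{2,C}(f,g)=\|(f-g)|C|^2\|_2$. Let $N(\varepsilon,\mathscr F,d_{2,C})$ be the least number of $\varepsilon$-balls with centres in $\mathscr F$ that cover $\mathscr F$. Our standing assumptions are

$$\mu_4=EZ_1^4<\infty,\qquad \ell=\sum_{j\ge1}j^{3/2}c_j^2<\infty,\qquad M=\sup_{f\in\mathscr F}\|f\|_2<\infty. \tag{2.1}$$

By the Cauchy–Schwarz inequality $\sum_j|c_j|<\infty$, so $C$ is bounded. We exclude the trivial case $C\equiv0$. The letter $\kappa$ stands for constants depending only on $\mu_4$, $(c_j)$ and $M$.

Let $\mathscr C_u(\mathscr F)$ be the Banach space of bounded, $d_{2,C}$-uniformly continuous real functions on $\mathscr F$, with supremum norm $\|\cdot\|_{\mathscr F}$. It is separable when $(\mathscr F,d_{2,C})$ is totally bounded.

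For real $g\in\mathscr L^2(\Pi)$ set $a_t(g)=\int g(x)\cos(tx)\,dx$, and write $a_{t,C}(f)=a_t(f|C|^2)$. Bessel's inequality gives $\sum_{t\ge1}a_t^2(g)\le\pi\|g\|_2^2$. Define

$$\xi_{n,0}=\frac1{\sqrt n}\sum_{s=1}^n(Z_s^2-\sigma^2),\qquad \xi_{n,t}=\frac2{\sqrt n}\sum_{s=1}^{n-t}Z_sZ_{s+t},\quad t\ge1,$$

empty sums being zero. Expanding the periodogram of $Z$ gives

$$\sqrt n\int g\,(I_{n,Z}-\sigma^2)\,dx=a_0(g)\xi_{n,0}+V_n(g), \tag{2.2}$$

where

$$V_n(g)=\sum_{t\ge1}a_t(g)\xi_{n,t}=\frac1{\sqrt n}\sum_{1\le s\ne t\le n}a_{t-s}(g)Z_sZ_t .$$

Finally, $P_m$ is the orthogonal projection of complex $\mathscr L^2(\Pi)$ onto the trigonometric polynomials of degree at most $m$. For a class $\mathscr G$ we put $\delta_m(\mathscr G)=\sup_{g\in\mathscr G}\|g-P_mg\|_2$.

## 3. Main results

**Theorem 3.1** (Central limit theorem). *Assume (2.1) and*

$$\int_0^1\ln N(\varepsilon,\mathscr F,d_{2,C})\,d\varepsilon<\infty. \tag{3.1}$$

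*Then $\sqrt n(J_{n,X}-J_C)\xrightarrow{d}G_C$ in $\mathscr C_u(\mathscr F)$, where*

$$G_C=(\operatorname{var}(Z_1^2))^{1/2}G_0\,a_{0,C}+2\sigma^2\sum_{t=1}^\infty G_t\,a_{t,C} \tag{3.2}$$

*and the $G_t$ are iid standard normal. The series converges in mean for the norm $\|\cdot\|_{\mathscr F}$.*

**Theorem 3.2** (Strong law of large numbers). *Assume (2.1) and let $(\mathscr F,d_{2,C})$ be totally bounded. Then $\|J_{n,X}-J_C\|_{\mathscr F}\to0$ a.s.*

**Remarks.** (1) These are Theorems 3.1 and 3.4 of Mikosch and Norvaiša (1997). Their CLT assumes $\sum_j j^{3/2+\varepsilon}c_j^2<\infty$ for some $\varepsilon>0$, whereas $\varepsilon=0$ suffices here. As in their theorem, $C$ may have zeros, and entropy is measured only in $d_{2,C}$.

(2) Their CLT with estimated variance (their Theorem 3.2) is a corollary. Suppose in addition that $f_0=|C|^{-2}\in\mathscr L^2(\Pi)$. Adjoin $f_0$ to $\mathscr F$ and apply the continuous map $\phi\mapsto\phi-(2\pi)^{-1}\phi(f_0)a_{0,C}$. It follows that $\sqrt n\,(J_{n,X}-(2\pi)^{-1}J_{n,X}(f_0)a_{0,C})$ converges in distribution to (3.2) without its first term.

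(3) Let $Y_t$ be $Z_tI_{\{|Z_t|\le n^{1/4}\}}$ minus its mean. The original chaining argument uses, through Lemma 5.4 of that paper, a bound on

$$E\exp\Big\{q\Big|n^{-1/2}\sum_{1\le s\ne t\le n}\tilde a_{t-s}Y_sY_t\Big|\Big\}$$

for some $q>0$, uniform in $n$ and in symmetric sequences with $\sum_t\tilde a_t^2\le1$. Take $\tilde a_t=(2n)^{-1/2}$ for $0<|t|<n$, and zero otherwise. Fix $y>0$ and let $p=P(Z_1>y+1)$. For large $n$, the event $\{Y_1>y,\dots,Y_n>y\}$ shows that the expectation is at least $(p/2)^n\exp\{q(n-1)y^2/\sqrt2\}$. If $Z_1$ has a power-law right tail and $y$ is large, this tends to infinity. Lemma 4.2 below needs no such bound.

## 4. Tools

The first lemma contains the deterministic facts we need.

**Lemma 4.1.** *Assume (2.1) and let $(\mathscr F,d_{2,C})$ be totally bounded.*

(A) *The classes $\mathscr F|C|^2=\{f|C|^2:f\in\mathscr F\}$ and $\mathscr FC=\{fC:f\in\mathscr F\}$ are totally bounded in $\mathscr L^2(\Pi)$. Consequently $\delta_m(\mathscr F|C|^2)\to0$ and $\delta_m(\mathscr FC)\to0$.*

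(B) *For real $\rho\in\mathscr L^2(\Pi)$, the map $f\mapsto\int f\rho\,dx$ belongs to $\mathscr C_u(\mathscr F)$. In particular, so do $a_{t,C}$, $J_C$ and the paths of $J_{n,X}$.*

**Proof.** (A) The first class is totally bounded by definition, and the second because

$$\|(f-g)C\|_2^2\le\|f-g\|_2\,d_{2,C}(f,g)\le2M\,d_{2,C}(f,g).$$

The contractions $\mathrm{Id}-P_m$ tend to zero pointwise, hence uniformly on totally bounded sets.

(B) The map is bounded by $M\|\rho\|_2$. For $\delta>0$,

$$\Big|\int(f-g)\rho\,dx\Big|\le\delta^{-2}\|\rho\|_2\,d_{2,C}(f,g)+2M\|\rho I_{\{|C|\le\delta\}}\|_2 .$$

A nonzero function in the Hardy space $H^2$ has nonzero boundary values a.e. (Rudin, 1987, Theorem 17.18). Thus $C\ne0$ a.e., and the last term vanishes as $\delta\downarrow0$. □

The second lemma is the core of the proof.

**Lemma 4.2.** *If $g_1,\dots,g_N$ are real functions with $\|g_i\|_2\le\delta$, then for every $n$*

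$$E\max_{i\le N}|V_n(g_i)|\le70\,\mu_4^{1/2}\,\delta\ln(3N).$$

**Proof.** Let $Z'$ be an independent copy of $Z$, put $W_t=Z_t-Z_t'$, and let $(\eta_t)$ be iid standard normal and independent of $(Z,Z')$. For $s\ne t$,

$$E\big(|\eta_s|W_s\,|\eta_t|W_t\ \big|\ Z\big)=\frac2\pi Z_sZ_t .$$

Since the $W_t$ are symmetric, $(|\eta_t|W_t)$ has the same law as $(\eta_tW_t)$. Jensen's inequality therefore gives

$$E\max_i|V_n(g_i)|\le\frac\pi2E\max_i|U(g_i)|,\qquad U(g)=\frac1{\sqrt n}\sum_{1\le s\ne t\le n}a_{t-s}(g)W_sW_t\,\eta_s\eta_t. \tag{4.1}$$

Fix $W$, write $E_\eta$ for expectation over $\eta$, and put $R=(n^{-1}\sum_{t=1}^nW_t^4)^{1/2}$. We may assume $R\delta>0$. For $\|g\|_2\le\delta$, the quadratic form $U(g)$ in $\eta$ has a symmetric matrix with zero diagonal. Its eigenvalues thus satisfy $\sum_j\lambda_j=0$ and, by the Cauchy–Schwarz and Bessel inequalities,

$$\sum_j\lambda_j^2=\frac2n\sum_{h=1}^{n-1}a_h^2(g)\sum_{s=1}^{n-h}W_s^2W_{s+h}^2\le2\pi\delta^2R^2 .$$

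With $\theta=11\delta R$ we have $\sum_j(\lambda_j/\theta)^2\le1/16$. Diagonalise the form and use $-\ln(1-u)\le u+u^2$ for $|u|\le1/2$:

$$E_\eta e^{\pm U(g)/\theta}=\prod_j(1\mp2\lambda_j/\theta)^{-1/2}\le\exp\Big\{2\sum_j\lambda_j^2/\theta^2\Big\}\le e^{1/8}<\frac32 .$$

By Jensen's inequality again,

$$E_\eta\max_i|U(g_i)|\le\theta\ln\sum_{i=1}^N E_\eta e^{|U(g_i)|/\theta}\le11\,\delta R\ln(3N).$$

Now integrate over $W$, using $ER\le(EW_1^4)^{1/2}\le4\mu_4^{1/2}$, and insert the result in (4.1). □

## 5. Proof of Theorem 3.1

We begin with the innovations. By (2.2),

$$S_n(f):=\sqrt n\int f|C|^2(I_{n,Z}-\sigma^2)\,dx=\sum_{t\ge0}\xi_{n,t}\,a_{t,C}(f).$$

**Proposition 5.1.** *Under (2.1) and (3.1), the series (3.2) converges in mean in $\mathscr C_u(\mathscr F)$, and $S_n\xrightarrow{d}G_C$ in that space.*

**Proof.** Let $S_{n,m}=\sum_{t=0}^m\xi_{n,t}a_{t,C}$. We first show that

$$\beta_m:=\sup_nE\|S_n-S_{n,m}\|_{\mathscr F}\to0,\qquad m\to\infty. \tag{5.1}$$

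Observe that $\|S_n-S_{n,m}\|_{\mathscr F}=\sup_{g\in\mathscr H}|V_n(g)|$, where $\mathscr H=(\mathrm{Id}-P_m)(\mathscr F|C|^2)$.

Fix an integer $r\ge0$. By Lemma 4.1(A), for all large $m$ the class $\mathscr H$ lies in the $\mathscr L^2$-ball of radius $2^{-r}$ about zero. Put $\mathscr H_r=\{0\}$. Since $\mathrm{Id}-P_m$ is a contraction, for each $k>r$ there is a $2^{-k}$-net $\mathscr H_k\subset\mathscr H$ with at most $N_k=N(2^{-k},\mathscr F,d_{2,C})$ points. Every point of $\mathscr H_k$ is within $2^{1-k}$ of a point of $\mathscr H_{k-1}$. Applying Lemma 4.2 to these at most $N_k$ differences gives

$$E\max_{\mathscr H_k}|V_n|\le E\max_{\mathscr H_{k-1}}|V_n|+\kappa\,2^{-k}\ln(3N_k).$$

The paths of $V_n$ are continuous linear functionals on $\mathscr L^2(\Pi)$, so $\max_{\mathscr H_k}|V_n|\to\sup_{\mathscr H}|V_n|$. Fatou's lemma yields $\beta_m\le\kappa\sum_{k>r}2^{-k}\ln(3N_k)$. By (3.1) this is the tail of a convergent series, and (5.1) follows.

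For fixed $m$, the vectors $(Z_s^2-\sigma^2,\,2Z_sZ_{s+1},\dots,2Z_sZ_{s+m})$, $s\ge1$, form a centred stationary $m$-dependent sequence. They are mutually uncorrelated, with covariance matrix $\operatorname{diag}(\operatorname{var}(Z_1^2),4\sigma^4,\dots,4\sigma^4)$. The sum of the first $n$ of them, divided by $\sqrt n$, equals $(\xi_{n,0},\dots,\xi_{n,m})+O_P(n^{-1/2})$. By the CLT for stationary $m$-dependent sequences with finite variance (Brockwell and Davis, 1991, Theorem 6.4.2), this vector is asymptotically centred normal with that covariance matrix. Hence $S_{n,m}\xrightarrow{d}G^{(m)}$, the sum of the terms of (3.2) with $t\le m$.

In the same way $S_{n,k}-S_{n,m}\xrightarrow{d}G^{(k)}-G^{(m)}$, so that

$$E\|G^{(k)}-G^{(m)}\|_{\mathscr F}\le\liminf_nE\|S_{n,k}-S_{n,m}\|_{\mathscr F}\le\beta_k+\beta_m .$$

Thus $G^{(m)}$ converges in mean to a random element $G_C$ of $\mathscr C_u(\mathscr F)$. For every bounded 1-Lipschitz function $\psi$ on this space,

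$$\limsup_n|E\psi(S_n)-E\psi(G_C)|\le\beta_m+E\|G^{(m)}-G_C\|_{\mathscr F}.$$

Letting $m\to\infty$ finishes the proof. □

To pass from $Z$ to $X$, write

$$L_n(x)=\sum_{t=1}^nZ_te^{-itx},\qquad K_n(x)=\sum_{t=1}^nX_te^{-itx}-C(x)L_n(x).$$

Then

$$n\,(I_{n,X}-|C|^2I_{n,Z})=2\operatorname{Re}(CL_n\overline{K_n})+|K_n|^2 . \tag{5.2}$$

**Lemma 5.2.** *Under (2.1), for all $n\ge1$ and $h\in\mathbb Z$,*

$$E\|L_n\|_4^4\le\kappa n^2,\qquad E\|K_n\|_4^4\le\kappa,\qquad E\Big|\int e^{-ihx}L_n\overline{K_n}\,dx\Big|\le\kappa n^{1/4}.$$

**Proof.** For square-summable complex $(b_k)$,

$$E\Big|\sum_kb_kZ_k\Big|^4\le3\mu_4\Big(\sum_k|b_k|^2\Big)^2. \tag{5.3}$$

Indeed, for finite sums only terms with paired indices survive in the expansion, and Fatou's lemma gives the general case. This proves the first bound.

Put $c_j=0$ for $j<0$, and consider the family $c_{t-u}Z_ue^{-itx}$, $t,u\in\mathbb Z$. It is orthogonal in $\mathscr L^2(\Omega\times\Pi)$. Since $\sum_jjc_j^2<\infty$, its sum over $u\le v<t$ converges in that space, in any order, for each $v\in\mathbb Z$. Call this sum $A_v$. Summing first over $u$, or first over $t$, we get

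$$A_v(x)=\sum_{t>v}X_{t|v}\,e^{-itx}=\sum_{k\ge0}Z_{v-k}\,e^{-i(v-k)x}\,T_k(x), \tag{5.4}$$

where $X_{t|v}=\sum_{u\le v}c_{t-u}Z_u$ is the forecast of $X_t$ at time $v$ and $T_k(x)=\sum_{j>k}c_je^{-ijx}$.

Now sum the family over $\{t\ge1,\ u\le n\}$. Splitting this set at $t=n$ gives $\sum_{t=1}^nX_te^{-itx}+A_n$. Splitting it at $u=0$ gives $CL_n+A_0$. Therefore

$$K_n=A_0-A_n ,$$

and it suffices to prove the last two bounds with $A_v$ in place of $K_n$, uniformly in $v$.

By (5.3) and the second expression in (5.4), $E\|A_v\|_4^4\le3\mu_4\|\Phi\|_2^2$, where $\Phi=\sum_{k\ge0}|T_k|^2$. This series converges in $\mathscr L^1(\Pi)$. For $h\ge0$, its Fourier coefficients at $\pm h$ are

$$\varphi_h=\sum_{k\ge0}\sum_{j>k}c_jc_{j+h}=\sum_{j\ge1}j\,c_jc_{j+h}.$$

The Cauchy–Schwarz inequality gives $\varphi_h^2\le\ell\sum_{j>h}j^{1/2}c_j^2$, whence $\sum_{h\ge0}\varphi_h^2\le\ell^2$. By Parseval's formula $\|\Phi\|_2^2\le4\pi\ell^2$, which proves the second bound.

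By the first expression in (5.4),

$$\int e^{-ihx}L_n\overline{A_v}\,dx=2\pi\sum_{1\le s\le n,\ s+h>v}Z_sX_{s+h|v}.$$

For $k\ge1$ we have $EX_{v+k|v}^2=\sigma^2\sum_{j\ge k}c_j^2\le\sigma^2\ell k^{-3/2}$. The sum involves at most $n$ distinct values of $k=s+h-v$. By the Cauchy–Schwarz inequality, the expected modulus of the integral is at most $2\pi\sigma^2\ell^{1/2}\sum_{k=1}^nk^{-3/4}\le\kappa n^{1/4}$. □

**Proof of Theorem 3.1.** Put $\rho_n=n^{-1/2}L_n\overline{K_n}$. By (5.2),

$$\|\sqrt n(J_{n,X}-J_C)-S_n\|_{\mathscr F}\le2\sup_{g\in\mathscr FC}\Big|\int g\rho_n\,dx\Big|+Mn^{-1/2}\|K_n\|_4^2. \tag{5.5}$$

The last term has expectation $O(n^{-1/2})$ by Lemma 5.2. For any $g,\rho\in\mathscr L^2(\Pi)$, writing $g=(g-P_mg)+P_mg$ gives

$$\Big|\int g\rho\,dx\Big|\le\|g-P_mg\|_2\,\|\rho\|_2+\|g\|_2\sum_{|h|\le m}\Big|\int e^{-ihx}\rho\,dx\Big|. \tag{5.6}$$

Lemma 5.2 shows that $E\|\rho_n\|_2\le n^{-1/2}E(\|L_n\|_4\|K_n\|_4)\le\kappa$, and it also bounds the integrals on the right of (5.6) for $\rho=\rho_n$. Consequently

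$$E\sup_{g\in\mathscr FC}\Big|\int g\rho_n\,dx\Big|\le\kappa\,\delta_m(\mathscr FC)+\kappa(2m+1)n^{-1/4}.$$

Let $n\to\infty$ and then $m\to\infty$. By Lemma 4.1(A), the left side of (5.5) tends to zero in mean. The theorem now follows from Proposition 5.1. □

## 6. Proof of Theorem 3.2

One further estimate is needed. Its proof is the usual application of the Efron–Stein inequality to a convex function.

**Lemma 6.1.** *If $\mu_4<\infty$, then $\sup_nn^{-1/2}\|L_n\|_4<\infty$ a.s.*

**Proof.** Consider the norm $\Lambda(z)=\|\sum_{t=1}^nz_te^{-itx}\|_4$ on $\mathbb R^n$. The Hausdorff–Young inequality gives $\Lambda(z)\le\kappa(\sum_t|z_t|^{4/3})^{3/4}$. By duality, for each $z$ there is a vector $b$ with $\sum_tb_t^4\le\kappa$, $\langle b,z\rangle=\Lambda(z)$ and $\langle b,\cdot\rangle\le\Lambda$.

Take $z=(Z_1,\dots,Z_n)$, and let $z^{(t)}$ be obtained by replacing $Z_t$ with its independent copy $Z_t'$. With $W_t=Z_t-Z_t'$ we have $\Lambda(z)-\Lambda(z^{(t)})\le b_tW_t$. Hence

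$$\sum_t\big(\Lambda(z)-\Lambda(z^{(t)})\big)_+^2\le\sum_tb_t^2W_t^2\le\kappa\Big(\sum_tW_t^4\Big)^{1/2}.$$

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that $\operatorname{var}(\Lambda(z))$ is at most the expectation of the left side. Thus $\operatorname{var}(\|L_n\|_4)\le\kappa\sqrt n$.

As the norm of a martingale, $(\|L_n\|_4)$ is a submartingale. Doob's inequality, applied to $(\|L_n\|_4-E\|L_N\|_4)_+^2$, gives

$$P\Big(\max_{n\le N}\|L_n\|_4>E\|L_N\|_4+\sqrt N\Big)\le\kappa N^{-1/2}.$$

By (5.3), $E\|L_N\|_4\le\kappa\sqrt N$. The Borel–Cantelli lemma along $N=2^k$ completes the proof. □

**Proof of Theorem 3.2.** By Lemma 6.1, the sequence $I_{n,Z}-\sigma^2$ is a.s. bounded in $\mathscr L^2(\Pi)$. Its Fourier coefficients are constant multiples of the $n^{-1/2}\xi_{n,t}$, and each tends to zero a.s. by the ergodic theorem. From (5.6) and Lemma 4.1(A) we obtain

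$$\sup_{f\in\mathscr F}\Big|\int f|C|^2(I_{n,Z}-\sigma^2)\,dx\Big|\to0\quad\text{a.s.}$$

By Lemma 5.2, $E\sum_nn^{-2}\|K_n\|_4^4<\infty$, so $\|K_n\|_4=o(\sqrt n)$ a.s. Then (5.2) and Lemma 6.1 give

$$\|I_{n,X}-|C|^2I_{n,Z}\|_2\le n^{-1}\big(2\|C\|_\infty\|L_n\|_4\|K_n\|_4+\|K_n\|_4^2\big)\to0\quad\text{a.s.}$$

Since $M<\infty$, the two displays prove the theorem. □
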